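# Project Before Cutting: A Short Regret Analysis for Principal-Agent Bandit Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Scheid et al. (2024) showed that a principal who must pay an agent to play a linear contextual bandit loses only $O(d\log(dT))$ more than her bandit subroutine. Their proof imports several results of convex geometry, including a directional Grünbaum theorem and consequences of John's theorem. We give a short, self-contained proof for the same algorithm, with smaller constants. The main observation is that when the algorithm discards a direction, one can project the confidence set as it stood *before* the last cut. It is then unnecessary to know how much a cut can flatten a convex body. We also show that, if the search rule may be changed, a single homothety replaces all of the geometry.

## 1. Introduction

A learner often cannot take actions herself and has to pay someone else to take them. She then faces two unknowns: what each action is worth to her, and what it costs to have it played. Scheid et al. (2024) model this as a repeated game between a principal and a greedy agent. With finitely many fixed arms, ordinary bisection finds the costs. Their main result, Theorem 2, concerns linear rewards in $\mathbb R^d$ and action sets that change arbitrarily over $T$ rounds. It states that their algorithm `Contextual IPA`, run with any bandit subroutine, has regret

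$$\mathfrak R(T)\le 2+R^{\mathrm{corrupt}}+1344\,d\log(dT), \tag{1}$$

where $R^{\mathrm{corrupt}}$ is the subroutine's regret under slightly perturbed rewards. The difficulty is to prove that only $O(d\log(dT))$ rounds are spent learning the agent's preferences.

This paper makes two contributions.

- We prove (1) for the unmodified algorithm, and lower the bound on the number of search rounds from $192\,d\log(dT)$ to $30\,d\log(dT)$. The proof uses two classical volume inequalities, each of which we prove in a few lines.
- We give an alternative search rule with the same guarantees and at most $15\,d\log(dT)$ search rounds. Its analysis uses only convexity and the fact that scaling by $\lambda$ multiplies volume by $\lambda^d$.

## 2. Related Work

The model, the algorithm and the reduction from incentives to binary search are due to Scheid et al. (2024). Our Lemma 1 and the final regret accounting are condensed versions of their arguments.

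Their search rule is `Projected Volume`, introduced by Lobel, Paes Leme and Vladu (2018), who also introduced the volume of a projection as a potential. That analysis cuts first and projects afterwards. It needs a directional Grünbaum theorem (Theorem 5.3 there) to control widths after the cut. It also uses John's theorem to find an inscribed ball and to compare projections (Lemmas 6.3 and 6.1), together with approximate and projected forms of Grünbaum's inequality (Lemmas 5.5 and 7.1). Argue et al. (2019) cut and project in the same order in their work on convex body chasing.

Reversing the order removes the directional theorem, and to our knowledge this observation is new. The remaining estimates all follow from Grünbaum's original inequality and one inequality between a chord and a projection, a special case of Rogers and Shephard (1958).

Liu, Paes Leme and Schneider (2021) have a short analysis of a different search rule, which Liu and Ratliff (2025) adapted to principal-agent bandits. It bisects the Minkowski sum of the confidence set and a ball, and bounds the volume of a slab using two cones over a largest section. This is the closest work to Section 4. Guessing slightly off the median and keeping nearly consistent hypotheses both appear in that paper. Our rule needs no Minkowski sum, sections or cone volumes. The homothety we use in their place is the familiar device from the analysis of the center-of-gravity method (see Bubeck, 2015, Section 2.1).

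Other potentials for contextual search have been found by Paes Leme, Podimata and Schneider (2022), Cosson et al. (2026) and Sakaue (2026). Their guarantees bound the number or total size of prediction errors. The reduction studied here also requires the principal to know, before acting, that her estimate is accurate.

## 3. Contextual Principal-Agent Learning

**Setup.** Let $B$ be the closed unit ball of $\mathbb R^d$, and let $\theta^\star,s^\star\in B$ be unknown to the principal. In round $t\le T$, a nonempty compact set $\mathcal A_t\subseteq B$ is revealed, and the principal posts a finitely supported incentive $\tau_t:\mathcal A_t\to\mathbb R_+$. The agent plays

$$A_t\in\operatorname*{argmax}_{a\in\mathcal A_t}\ \{\langle s^\star,a\rangle+\tau_t(a)\},$$

with arbitrary tie-breaking. The principal sees $A_t$, pays $\tau_t(A_t)$, and receives a reward $X_t$ of conditional mean $\langle\theta^\star,A_t\rangle$.

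We assume $dT\ge2$. In the only excluded case, $d=T=1$, inequality (1) is false: for $\mathcal A_1=\{-1,1\}$ and $\theta^\star=s^\star=0$, the algorithm has regret at least $3$.

We write $\Pi_L$ for orthogonal projection onto a subspace $L$, and $|\cdot|$ for volume in the subspace under consideration. In dimension zero, $|\{0\}|=1$. The width of $S$ along $w$ is $\operatorname{wid}(S,w)=\max_{s,s'\in S}\langle s-s',w\rangle$.

**Optimal incentives.** Define

$$\pi_t(s,a)=\max_{a'\in\mathcal A_t}\langle s,a'-a\rangle,\qquad r_t(a)=\langle\theta^\star,a\rangle-\pi_t(s^\star,a).$$

The agent plays $a$ only if he is paid at least $\pi_t(s^\star,a)$, and any larger offer on $a$ alone makes him play it. So the supremum of the principal's expected utility in round $t$ is $\mu_t^\star=\max_{a\in\mathcal A_t}r_t(a)$, and her regret is

$$\mathfrak R(T)=\mathbb E\sum_{t=1}^T\big(\mu_t^\star-\langle\theta^\star,A_t\rangle+\tau_t(A_t)\big).$$

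**The algorithm.** `Contextual IPA` maintains a compact convex set $S_t$ containing $s^\star$. There are two kinds of rounds.

> **Search round.** This occurs if there are distinct $a^1,a^2\in\mathcal A_t$ whose direction $w=(a^1-a^2)/\|a^1-a^2\|$ satisfies $\operatorname{wid}(S_t,w)\ge1/T$. The search rule supplies a threshold $x$. Offer $b$ on $a^1$ and $b+x\|a^1-a^2\|$ on $a^2$, and let the search rule update $S_t$.
>
> **Bandit round.** Otherwise, obtain a recommendation $a_t^{\rm rec}\in\mathcal A_t$ from the subroutine and take $\hat s_t\in S_t$. Offer $\pi_t(\hat s_t,a_t^{\rm rec})+2/T$ on $a_t^{\rm rec}$ alone, and return $X_t-\tau_t(A_t)$ to the subroutine. The state of the search rule is unchanged.

Scheid et al. take the widest pair and let $\hat s_t$ be the centroid. They use $b=3$ in their text and $b=5$ in their pseudocode. Our proof allows any qualifying pair, any $\hat s_t\in S_t$ and any $b\in[3,5]$.

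The thresholds will always satisfy $|x|\le3/2$. Both offers of a search round then lie in $[0,8]$. Since $b>2$, the agent strictly prefers $a^1$ to every action outside the pair. He therefore plays $a^1$ or $a^2$, and

$$A_t=a^1\ \Rightarrow\ \langle s^\star,w\rangle\ge x,\qquad A_t=a^2\ \Rightarrow\ \langle s^\star,w\rangle\le x. \tag{2}$$

**Binary search.** `Projected Volume` also maintains an orthonormal set $V_t$ of discarded directions. It starts from $S_1=B$ and $V_1=\varnothing$. Put

$$\delta=\frac1{16T^2d(d+1)^2},\qquad L_t=V_t^\perp,\qquad C_t=\Pi_{L_t}S_t+\sum_{v\in V_t}\Pi_{\mathbb Rv}S_t .$$

> **Projected Volume.** Let $c$ be the centroid of the cylinder $C_t$, and use $x=\langle c,w\rangle$. Let $S_{t+1}$ be the intersection of $S_t$ with the halfspace given by (2). Starting from $V_t$, repeatedly add a unit vector $v$ that is orthogonal to the current set and has $\operatorname{wid}(S_{t+1},v)\le\delta$. When none remains, call the result $V_{t+1}$.

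**Regret analysis.** Let $I_T$ be the set of bandit rounds. As in the original paper,

$$R^{\mathrm{corrupt}}=\mathbb E\sum_{t\in I_T}\big(\mu_t^\star-r_t(a_t^{\rm rec})\big).$$

**Lemma 1.** *In a bandit round, $A_t=a_t^{\rm rec}$ and $0<\tau_t(A_t)-\pi_t(s^\star,A_t)<4/T$.*

The subroutine thus observes $r_t(a_t^{\rm rec})$ plus noise plus a corruption, and the corruptions have total size at most $4$.

**Lemma 2.** *With `Projected Volume`, we always have $s^\star\in S_t$ and $|x|\le 3/2$, and there are at most $30\,d\log(dT)$ search rounds.*

**Theorem 1.** *With any subroutine, `Contextual IPA` satisfies*

$$\mathfrak R(T)\le 4+R^{\mathrm{corrupt}}+300\,d\log(dT).$$

*In particular, (1) holds.*

**Corollary 1.** *Suppose that $T\ge2$ and that the reward noise is conditionally $1$-subgaussian. With the optimistic subroutine of Appendix A.4, and for a universal constant $C$,*

$$\mathfrak R(T)\le 300\,d\log(dT)+C\,d\sqrt T\log T.$$

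Scheid et al. state this rate for the corruption-robust subroutine of He et al. (2022). The mean $r_t(a)$ contains the round-dependent intercept $-\max_{a'\in\mathcal A_t}\langle s^\star,a'\rangle$, so a guarantee for linear means does not apply to it directly. We make no claim about that subroutine, and obtain the rate by regressing on the raw rewards. Theorem 1 is unaffected by this point.

The proofs are in Appendix A.

## 4. Binary Search with a Shifted Median

If the search rule may be changed, projections and centroids can be dropped altogether. Put $\rho=1/(16dT)$ and start from $S_1=(1+\rho)B$.

> **Shifted Median.** Let $m$ be the level at which $\langle\cdot,w\rangle$ bisects the volume of $S_t$, and let $\ell=\min_{s\in S_t}\langle s,w\rangle$. The width is at least $1/T$, so after exchanging $a^1$ and $a^2$ if necessary, $m-\ell\ge1/(2T)$. Use $x=m+\rho$, and set
> $$S_{t+1}=\begin{cases}\{s\in S_t:\langle s,w\rangle\ge m\}&\text{if }A_t=a^1,\\ \{s\in S_t:\langle s,w\rangle\le m+2\rho\}&\text{if }A_t=a^2.\end{cases}$$

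**Lemma 3.** *With `Shifted Median`, we always have $s^\star\in S_t$ and $|x|\le3/2$, and there are at most $15\,d\log(dT)$ search rounds.*

The proof is in Appendix B. The search rule enters Theorem 1 and Corollary 1 only through Lemma 2. Both results therefore hold for this rule as well, with $150$ in place of $300$.

## 5. Conclusion and Possible Extensions

The regret bound of `Contextual IPA` rests on one fact: every search round multiplies a suitably normalized volume by at most $2/3$. In a round that discards a direction, the projection alone gives this decrease, so the cut can be ignored.

**Computation.** We have worked with exact widths, centroids and volumes, as the original theorem does. We have not analyzed approximate implementations.

**Other uses.** Reversing the order of cutting and projecting may also shorten other arguments that track thin directions, such as Lemma 3.1 of Argue et al. (2019).

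## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Argue, C. J., Bubeck, S., Cohen, M. B., Gupta, A., and Lee, Y. T. A nearly-linear bound for chasing nested convex bodies. *SODA*, 2019. arXiv:1806.08865.
- Bubeck, S. Convex optimization: algorithms and complexity. *Foundations and Trends in Machine Learning*, 8(3–4), 2015.
- Cosson, R., Fusco, F., Gupta, A., Leonardi, S., Paes Leme, R., and Russo, M. Contextual search and bilateral trade with a trace-square-root potential. arXiv:2611.09615, 2026.
- Grünbaum, B. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10:1257–1261, 1960.
- He, J., Zhou, D., Zhang, T., and Gu, Q. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.
- Liu, A., Paes Leme, R., and Schneider, J. Optimal contextual pricing and extensions. *SODA*, 2021. arXiv:2003.01703.
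- Liu, J. and Ratliff, L. J. Principal-agent bandit games with self-interested and exploratory learning agents. *ICML*, 2025. arXiv:2412.16318.
- Lobel, I., Paes Leme, R., and Vladu, A. Multidimensional binary search for contextual decision-making. *Operations Research*, 66(5):1346–1361, 2018. Numbering follows arXiv:1611.00829.
- Paes Leme, R., Podimata, C., and Schneider, J. Density-based algorithms for corruption-robust contextual search and convex optimization. arXiv:2206.07528, 2022.
- Rogers, C. A. and Shephard, G. C. Convex bodies associated with a given convex body. *J. London Math. Soc.*, 33:270–281, 1958.
- Sakaue, S. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
- Scheid, A., Tiapkin, D., Boursier, E., Capitaine, A., El Mhamdi, E. M., Moulines, E., Jordan, M. I., and Durmus, A. Incentivized learning in principal-agent bandit games. *ICML*, 2024. arXiv:2403.03811.

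## A. Regret Bound for the Original Algorithm

### A.1 Technical lemmas

Let $P$ be a convex body in a Euclidean space of dimension $k\ge1$. The next two lemmas and their proofs are classical, and are included for completeness.

**Lemma 4** (Rogers–Shephard). *If $0\ne z\in P-P$, then $\|z\|\,|\Pi_{z^\perp}P|\le k|P|$.*

*Proof.* Translate $P$ so that it contains the segment $[0,z]$. Adding $[0,\varepsilon z]$ lengthens every chord parallel to $z$ by $\varepsilon\|z\|$. Hence

$$|P|+\varepsilon\|z\|\,|\Pi_{z^\perp}P|=|P+[0,\varepsilon z]|\le|P+\varepsilon P|=(1+\varepsilon)^k|P|.$$

Subtract $|P|$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. ∎

**Lemma 5** (Grünbaum). *Each side of a hyperplane through the centroid of $P$ contains at most a fraction $1-1/e$ of its volume.*

*Proof.* Let $Y$ be a nonzero linear functional evaluated at a uniform point of $P$, and let $F$ be the distribution function of $Y$. The Brunn–Minkowski inequality, applied to the sublevel sets in $P$, shows that $\log F$ is concave. Since $F(Y)$ is uniform on $[0,1]$, Jensen's inequality gives $\log F(\mathbb EY)\ge\mathbb E\log F(Y)=-1$. So the side $\{Y\ge\mathbb EY\}$ has probability at most $1-1/e$. ∎

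### A.2 Proof of Lemma 2

The sets $S_t$ decrease, so the construction of $V_t$ ensures that

$$\operatorname{wid}(S_t,v)\le\delta\ \text{ for } v\in V_t,\qquad \operatorname{wid}(S_t,u)>\delta\ \text{ for unit } u\in L_t. \tag{3}$$

Put $\eta=d\delta$, and note that $\eta\le d\eta\le1/(64T)$. The cylinder $C_t$ contains $S_t$. It is the orthogonal product of $\Pi_{L_t}S_t$ and at most $d$ segments of length at most $\delta$. Therefore $\Pi_{L_t}c$ is the centroid of $\Pi_{L_t}S_t$, and

$$\|(y-y')-\Pi_{L_t}(y-y')\|\le\eta\qquad\text{for all }y,y'\in C_t. \tag{4}$$

Some point of $S_t\subseteq B$ has the same projection as $c$, so (4) gives $|x|\le\|c\|\le1+\eta\le3/2$. By (2) and induction, $s^\star\in S_t$ for all $t$.

To count search rounds, define

$$\Phi(S,L)=(2d/\delta)^{\dim L}\,|\Pi_LS|,\qquad \Phi_t=\Phi(S_t,L_t).$$

**Step 1: dropping a dimension at least halves $\Phi$.** Let $L\subseteq L_t$ be a subspace, let $v\in L$ be a unit vector, and put $P=\Pi_LS_t$. On $L$, the support function of $P-P$ is $\operatorname{wid}(S_t,\cdot)$. By (3), $P-P$ therefore contains the ball of radius $\delta$ in $L$. So $P$ is a convex body in $L$, and Lemma 4 with $z=\delta v$ gives $|\Pi_{L\cap v^\perp}S_t|\le(d/\delta)|P|$. That is,

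$$\Phi(S_t,L\cap v^\perp)\le\tfrac12\Phi(S_t,L).$$

Iterating, we obtain

$$\Phi(S_t,L')\le\tfrac12\Phi_t\ \text{ for every subspace }L'\subsetneq L_t,\qquad \Phi_t\ge\Phi(S_t,\{0\})=1. \tag{5}$$

**Step 2: search rounds with $L_{t+1}\ne L_t$.** We project the set as it stood before the cut. By $S_{t+1}\subseteq S_t$ and (5),

$$\Phi_{t+1}\le\Phi(S_t,L_{t+1})\le\tfrac12\Phi_t .$$

**Step 3: search rounds with $L_{t+1}=L_t=L$.** Let $P=\Pi_LS_t$, whose centroid is $p=\Pi_Lc$. Since $\operatorname{wid}(S_t,w)\ge1/T$, (4) gives a vector $z\in P-P$ with

$$\langle z,w\rangle\ge\frac1T-\eta\ge\frac{63}{64T}.$$

In particular, $\langle\cdot,w\rangle$ is nonzero on $L$. Changing the signs of $w$ and $z$ if necessary, we have $\langle s-c,w\rangle\le0$ on $S_{t+1}$. By (4) again,

$$\Pi_LS_{t+1}\subseteq\{y\in P:\langle y-p,w\rangle\le\eta\}.$$

By Lemma 5, the part of $P$ where $\langle y-p,w\rangle\le0$ has volume at most $(1-1/e)|P|$. The remaining slab meets each line parallel to $z$ in length at most $\eta\|z\|/\langle z,w\rangle$. By Fubini's theorem and Lemma 4, its volume is at most

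$$\frac{\eta\,\|z\|\,|\Pi_{z^\perp}P|}{\langle z,w\rangle}\le\frac{d\eta}{\langle z,w\rangle}|P|\le\frac{|P|}{63}.$$

Since $1-1/e+1/63<2/3$, we get $\Phi_{t+1}\le\frac23\Phi_t$.

**Step 4: counting.** Bandit rounds leave $\Phi_t$ unchanged, and $|B|\le2^d$. If there are $N$ search rounds, then

$$1\le\Phi_{T+1}\le(2/3)^N(4d/\delta)^d.$$

As $dT\ge2$, we have $4d/\delta=64T^2d^2(d+1)^2\le256(dT)^4\le(dT)^{12}$. Hence

$$N\le\frac{12\,d\log(dT)}{\log(3/2)}\le30\,d\log(dT).\qquad∎$$

### A.3 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Both $\hat s_t$ and $s^\star$ lie in $S_t$, and any two actions are at distance at most $2$. In a bandit round, therefore, $|\langle\hat s_t-s^\star,a'-a\rangle|<2/T$ for all $a,a'\in\mathcal A_t$. The maxima defining $\pi_t$ are attained, so

$$|\pi_t(\hat s_t,a)-\pi_t(s^\star,a)|<2/T\qquad\text{for all }a\in\mathcal A_t. \tag{6}$$

The offer thus exceeds $\pi_t(s^\star,a_t^{\rm rec})$ by an amount in $(0,4/T)$. This makes $a_t^{\rm rec}$ the agent's unique best action. ∎

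*Proof of Theorem 1.* By Lemma 1, a bandit round contributes at most $\mu_t^\star-r_t(a_t^{\rm rec})+4/T$ to the regret. A search round contributes at most $10$, since $\mu_t^\star\le1$, $\langle\theta^\star,A_t\rangle\ge-1$ and $\tau_t(A_t)\le8$. Summing and applying Lemma 2 gives the stated bound. It implies (1) because $2\le3\,d\log(dT)$. ∎

### A.4 Proof of Corollary 1

The proof of Theorem 1 does not depend on how recommendations are produced, so the subroutine may use the principal's estimated prices. With sums over the bandit rounds $u<t$, define

$$G_t=\mathrm{Id}+\sum_uA_uA_u^\top,\qquad \hat\theta_t=G_t^{-1}\sum_uX_uA_u,\qquad \beta=1+\sqrt{2\log T+d\log(1+T/d)}.$$

The subroutine recommends a maximizer over $\mathcal A_t$ of

$$U_t(a)=\langle\hat\theta_t,a\rangle+\beta\|a\|_{G_t^{-1}}-\pi_t(\hat s_t,a).$$

We use two standard facts about ridge regression (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemmas 10–11), taking the regressor to be zero in search rounds:

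- With probability at least $1-1/T$, we have $\|\hat\theta_t-\theta^\star\|_{G_t}\le\beta$ for all $t\le T$.
- On every run, $\sum_{t\in I_T}\|A_t\|^2_{G_t^{-1}}\le2d\log(1+T/d)$.

On the first event, (6) gives, for each $t\in I_T$,

$$\mu_t^\star\le U_t(A_t)+2/T\le r_t(A_t)+2\beta\|A_t\|_{G_t^{-1}}+4/T.$$

Off that event, each gap $\mu_t^\star-r_t(A_t)$ is at most $4$. By the Cauchy–Schwarz inequality,

$$R^{\mathrm{corrupt}}\le8+2\beta\sqrt{2dT\log(1+T/d)}=O(d\sqrt T\log T).$$

Substituting this into Theorem 1 completes the proof. ∎

## B. Regret Bound for the Shifted Median

*Proof of Lemma 3.* We have $|x|\le1+2\rho\le3/2$. Each update keeps the halfspace given by (2), enlarged by $\rho$. So $S_t$ always contains the ball $s^\star+\rho B$.

If $A_t=a^1$, the volume is halved. If $A_t=a^2$, shrink $S_{t+1}$ by the factor $1/(1+4\rho T)$ towards a point of $S_t$ where $\langle\cdot,w\rangle=\ell$. The image lies in $S_t$ by convexity. It also lies in $\{\langle\cdot,w\rangle\le m\}$, because $m-\ell\ge1/(2T)$ gives $m+2\rho-\ell\le(1+4\rho T)(m-\ell)$. In both cases,

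$$|S_{t+1}|\le\tfrac12(1+4\rho T)^d|S_t|\le\tfrac12e^{1/4}|S_t|\le\tfrac23|S_t|.$$

After $N$ search rounds, $\rho^d\le(2/3)^N(1+\rho)^d$. Since $1+1/\rho=1+16dT\le(dT)^6$,

$$N\le\frac{6\,d\log(dT)}{\log(3/2)}\le15\,d\log(dT).\qquad∎$$
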